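# A square-root law for bounding the value of ambiguous chance constrained problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex chance constrained problems over a compact set in $\mathbf R^n$, where the distribution may lie in any of $k$ Prohorov balls of radius $\beta$. The centers of the balls are accessible only through samples. For a risk level $\epsilon>\beta$, we ask how many samples are needed to compute a number between the optimal value of the ambiguous problem and that of its robust counterpart. For $k\ge2$ and $\epsilon-\beta\le1/4$, the worst-case answer is $(k+n\sqrt k)/(\epsilon-\beta)$, up to logarithmic factors.

The upper bound is attained by a robust sampled problem with adaptively allocated samples, and it needs no bound on the Vapnik-Chervonenkis (VC) dimension. Nonadaptive methods need order $nk/(\epsilon-\beta)$ samples. The lower bound holds for every adaptive method. It also applies to finding a feasible decision that costs no more than the robust optimum, so the additive $n+k$ bounds of collaborative learning do not extend to convex programs. For this second task, our upper bound for general convex constraints matches the lower bound when $k\ge n^2$.

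## 1 Introduction

Consider the optimization problem

$$\begin{array}{rl}\min&\mathbf c^T\mathbf x\\ \text{s.t.}& f(\mathbf x,\mathbf h)\le0,\quad \mathbf x\in\mathcal X.\end{array}\tag{1}$$

Here $\mathcal X\subset\mathbf R^n$ is nonempty, compact and convex, and the parameter $\mathbf h$ ranges over a finite-dimensional normed space. We assume throughout that $f$ is jointly lower semicontinuous and convex in $\mathbf x$.

When the parameter is random, a chance constraint allows a violation with probability at most $\epsilon$. Calafiore and Campi [4] approximate such a constraint by imposing $f\le0$ at sampled parameters. At any fixed confidence level, $O(n/\epsilon)$ samples make the resulting optimizer feasible [6], whatever the convex function $f$.

Erdoğan and Iyengar [11] studied the *ambiguous chance constrained problem*

$$v_\epsilon=\inf\{\mathbf c^T\mathbf x:\mathbf x\in\bar{\mathcal X}_\epsilon\},\qquad \bar{\mathcal X}_\epsilon=\{\mathbf x\in\mathcal X:\mathbb Q(f(\mathbf x,\mathbf H)>0)\le\epsilon\ \ \forall\,\mathbb Q\in\mathcal Q\}.\tag{2}$$

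For a Prohorov ball $\mathcal Q$ of radius $\beta$, they sample from the center and replace each sample $\mathbf h$ by the constraint

$$\mathbf x\in\mathcal K(\mathbf h):=\{\mathbf x\in\mathcal X: f(\mathbf x,\mathbf h')\le0\text{ whenever }\|\mathbf h'-\mathbf h\|\le\beta\}.$$

Minimizing the cost under these constraints is the *robust sampled problem*. They suggest treating larger ambiguity sets by tiling them with balls, and they ask for lower bounds on the sample size that reflect the ambiguity.

This paper takes up that question for the tiled set

$$\mathcal Q=\bigcup_{i=1}^k\{\mathbb Q:\rho_p(\mathbb Q,\mathbb Q_i)\le\beta\},\qquad 0\le\beta<\epsilon<1,\tag{3}$$

where $\rho_p$ is the Prohorov metric. The case $\beta=0$ covers all finite ambiguity sets. Write

$$\alpha=\epsilon-\beta,\qquad V_i(\mathbf x)=\mathbb Q_i(\mathbf x\notin\mathcal K(\mathbf H)),\qquad v_{\rm rob}=\inf\{\mathbf c^T\mathbf x:\mathbf x\in\mathcal X,\ V_i(\mathbf x)=0\ \forall i\}.$$

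A *sampling method* knows all problem data except the centers $\mathbb Q_i$. At each step it selects a center and receives an independent sample from it. It may adapt, randomize, and compute without limit. We consider two tasks.

- **Value task.** Return $\hat v\in\mathbf R\cup\{\infty\}$ with $v_\epsilon\le\hat v\le v_{\rm rob}$. This includes distinguishing a robustly feasible problem from one in which (2) is infeasible.
- **Decision task.** Given that $v_{\rm rob}<\infty$, return $\hat{\mathbf x}\in\bar{\mathcal X}_\epsilon$ with $\mathbf c^T\hat{\mathbf x}\le v_{\rm rob}$.

Sampling every center separately solves both tasks with about $nk/\alpha$ samples. Campi and Calafiore [5] treat finitely many distributions and observe that their samples assist one another. Schildbach, Fagiano and Morari [17] reduce the sample size for constraints of low support rank; see also [12]. Madhusudanarao and Singh [15] sample from a dominating measure and pay for the likelihood ratio, which can equal $k$. To our knowledge, no published bound improves on the worst-case product $nk$ for general convex constraints. For one distribution, the value task is closely related to property testing of LP-type problems [10].

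Learning theory suggests a much smaller answer. A class of VC dimension $d$ can be learned under $k$ distributions with about $(d+k)/\epsilon$ samples [1, 7, 16]. Those methods return a majority vote, however, and a vote over decisions need not be a decision. A product lower bound is known for returning a single hypothesis in agnostic learning [20], but it does not address convex constraints with a robustly feasible point.

Our results are the following, where $\tilde O$ hides powers of $\ln(2nk/\alpha)$ and the confidence level is fixed.

(a) An adaptively constructed robust sampled problem solves the value task with $\tilde O((k+n\sqrt k)/\alpha)$ samples (Theorem 1).

(b) For $k\ge2$ and $\alpha\le1/4$, each task requires $\Omega((k+n\sqrt k)/\alpha)$ samples in the worst case. Nonadaptive methods require $\Omega(nk/\alpha)$ (Theorem 2). Thus (a) is optimal up to logarithms. With $k=n$, the value task costs about $n^{3/2}/\alpha$ samples.

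(c) The same procedure solves the decision task with $\tilde O((k+n^2)/\alpha)$ samples. If the robust constraints have VC dimension $d$, then $\tilde O((n+d+k)\sqrt k/\alpha)$ samples also suffice (Theorem 3).

The main results are (a) and (b). We do not determine the complexity of the decision task for general convex constraints when $k\ll n^2$.

Section 2 fixes notation and Section 3 collects standard tools. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the decision task, and Section 7 lists open questions.

## 2 Notation

We write $[N]=\{1,\dots,N\}$ and set $\inf\emptyset=\infty$. Each $\mathcal K(\mathbf h)$ is closed and convex, so each $V_i$ is lower semicontinuous.

Points of $\mathcal X$ are ordered lexicographically, first by $\mathbf c^T\mathbf x$ and then by their coordinates. More generally, $\prec$ denotes a lexicographic order given by a list of linear functions that ends with the coordinates. Every nonempty compact set has a *first point* in such an order. The set $\{\mathbf z:\mathbf z\prec\mathbf z'\}$ is convex. If $\mathbf z\prec\mathbf z'$, then $\lambda\mathbf z+(1-\lambda)\mathbf z'\prec\mathbf z'$ for $0<\lambda\le1$.

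We put $\ell=\lceil C_0\ln(2nk/\alpha)\rceil$ for a sufficiently large absolute constant $C_0$. The table sizes in our union bounds are at most fixed polynomials in $n,k,1/\alpha,\ell$. We choose $C_0$ so that their logarithms are at most $\ell/4$.

## 3 Sampled problems and support constraints

The three lemmas in this section are versions of known facts. The first rests on the coupling argument of [11].

**Lemma 1.** *The set $\{\mathbf x\in\mathcal X:V_i(\mathbf x)\le\alpha\ \forall i\}$ is contained in $\bar{\mathcal X}_\epsilon$. The two sets are equal if the centers have finite support.*

**Proof:** By Strassen's theorem [19], $\rho_p(\mathbb Q,\mathbb Q_i)\le\beta$ if and only if there is a coupling $\mathbf H'\sim\mathbb Q$, $\mathbf H\sim\mathbb Q_i$ with $\mathbb P(\|\mathbf H'-\mathbf H\|>\beta)\le\beta$. Such a coupling gives $\mathbb Q(f(\mathbf x,\mathbf H')>0)\le V_i(\mathbf x)+\beta$.

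For the converse, suppose $V_i(\mathbf x)>\alpha$. Move each atom $\mathbf h$ with $\mathbf x\notin\mathcal K(\mathbf h)$ by at most $\beta$ to a point where $f(\mathbf x,\cdot)>0$. Move a further mass $\min\{\beta,1-V_i(\mathbf x)\}$ to one such point. The resulting measure belongs to $\mathcal Q$ and has violation probability greater than $\epsilon$. ■

**Lemma 2** (cf. [4, 8])**.** *Let $\mathcal Z\subset\mathbf R^q$ be compact and convex. If finitely many closed convex subsets of $\mathcal Z$ intersect, the first point of their intersection is also the first point of the intersection of at most $q$ of them.*

The intersection of no sets is understood to be $\mathcal Z$.

**Proof:** Let $\mathbf z$ be the first point. Adding the convex set $\{\mathbf z'\in\mathcal Z:\mathbf z'\prec\mathbf z\}$ makes the intersection empty. By Helly's theorem, at most $q+1$ of the sets already have empty intersection. The added set must be among them. ■

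Now let $(\mathcal K_u)_{u\in U}$ be a finite table of independent random closed convex subsets of $\mathcal Z$. Put $P_u(\mathbf z)=\mathbb P(\mathbf z\notin\mathcal K_u)$. For $B\subseteq U$ with $|B|\le q$, let $\mathbf z_B$ be the first point of $\bigcap_{u\in B}\mathcal K_u$, when it exists. The next lemma is the sample compression bound [14] for adaptive sampling.

**Lemma 3.** *Suppose entries are revealed one at a time, and each choice depends only on the revealed entries and on independent randomness. With probability at least $0.99$, the following holds for all $B$ and at all times: if $\mathbf z_B$ lies in every revealed set, then*

$$\sum_{u\text{ revealed}}P_u(\mathbf z_B)\le q+q\ln(|U|+1)+\ln100 .$$

**Proof:** Fix $B$ and condition on its entries. Since $(1-P)e^P\le1$, the product of $\mathbf 1\{\mathbf z_B\in\mathcal K_u\}e^{P_u(\mathbf z_B)}$ over revealed $u\notin B$ is a nonnegative supermartingale starting at 1. The probability that it ever exceeds $100(|U|+1)^q$ is at most $0.01(|U|+1)^{-q}$. There are at most $(|U|+1)^q$ sets $B$, and the entries of $B$ contribute at most $q$ to the sum. ■

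## 4 Adaptive robust sampled problems

### 4.1 Allocating samples to the centers

The procedure below doubles the sample of each center that fails a test. The doubling rule comes from Clarkson [8], and similar rules are used in collaborative learning [7, 16]. Each test batch is reused until it detects a violation, in the spirit of [9].

The parameters are integers $N_0\ge0$ and $1\le m\le k+(n+1)\ell$. Set

$$b=\lceil4\ell^2/\alpha\rceil,\qquad N_{\max}=k+200\,bn\ell m .$$

1. Draw a *base sample* of size $N_0$ from $\frac1k\sum_i\mathbb Q_i$. For each center $i$, draw $N_i=1$ *training samples* and a *test batch* of $b$ samples.
2. For $t=1,\dots,m$:
   - Let $\mathbf x_t$ be the first point satisfying all base and training constraints. If there is none, *stop*.
   - Let $S_t$ be the set of centers whose test batch contains an $\mathbf h$ with $\mathbf x_t\notin\mathcal K(\mathbf h)$.
   - For each $i\in S_t$, double $N_i$ with fresh training samples and replace the test batch by a fresh one. If this would make $\sum_iN_i>N_{\max}$, *abort* instead.

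A center is doubled at most $\log_2N_{\max}<\ell$ times. The total number of samples is therefore at most

$$N_0+N_{\max}+k\ell b=N_0+O\big((k+nm)\ell^3/\alpha\big).\tag{4}$$

In a completed run,

$$\text{each center belongs to fewer than }\ell\text{ of the sets }S_1,\dots,S_m.\tag{5}$$

For such a run, define the set of violations that the tests missed:

$$\mathcal R_i=\{\mathbf h:\mathbf x_t\notin\mathcal K(\mathbf h)\text{ for some }t\text{ with }i\notin S_t\}.$$

**Lemma 4.** *With probability at least $0.97$, the procedure either stops, or completes with $\mathbb Q_i(\mathcal R_i)\le\alpha/4$ for every $i$.*

**Proof:** Generate in advance $N_{\max}$ training samples and $\ell$ test batches for each center. Condition on the base sample and apply Lemmas 2 and 3 to the training table, treating the test batches as independent randomness. With probability at least $0.99$, every round satisfies

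$$\sum_iN_iV_i(\mathbf x_t)\le n\ell.\tag{6}$$

For a test batch of center $i$, consider the iterates that have passed it so far. Its *exposure* is the $\mathbb Q_i$-probability that $\mathcal K(\mathbf H)$ excludes at least one of these iterates.

Fix a batch and consider the modified run in which this batch passes every iterate. That run is independent of the batch, and it agrees with the true run until the batch detects a violation. Take the first time, if any, that the exposure exceeds $\alpha/(4\ell)$ in the modified run. The true run reaches this exposure only if all $b$ samples avoid a fixed set of probability greater than $\alpha/(4\ell)$. This has probability at most $e^{-\ell}$. There are $k\ell$ batches, so with probability at least $0.99$,

$$\text{no exposure exceeds }\alpha/(4\ell).\tag{7}$$

Summing over the batches of center $i$ gives $\mathbb Q_i(\mathcal R_i)\le\alpha/4$.

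It remains to bound the probability of aborting. The history before test $t$ consists of the base sample, the revealed training samples, and $S_1,\dots,S_{t-1}$. It determines $\mathbf x_t$ and whether (6) and (7) currently hold. Call the round *regular* if they do.

Given this history, each sample in the current batch of center $i$ has law $\mathbb Q_i$, conditioned on accepting the iterates that passed the batch. In a regular round the conditioning event has probability at least $1/2$. Hence $i\in S_t$ with conditional probability at most $2bV_i(\mathbf x_t)$.

By (6), the expected value of $\sum_{i\in S_t}N_i$ in a regular round is at most $2bn\ell$. By Markov's inequality, its sum over regular rounds exceeds $200bn\ell m$ with probability at most $0.01$. Outside the three exceptional events, the procedure does not abort. ■

### 4.2 Quality of the optimal value

Every iterate may be infeasible for (2). We show that some feasible point is nevertheless no more expensive than one of them.

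**Theorem 1.** *Take $m=\lceil\sqrt k\rceil$ and $N_0=\lceil8k(n+1)\ell^2/(\alpha m)\rceil$. Let $\hat v$ be the value of the robust sampled problem formed from all samples drawn. The procedure uses*

$$O\Big(\frac{k+n\sqrt k}{\alpha}\,\ln^3\frac{2nk}{\alpha}\Big)$$

*samples, and $v_\epsilon\le\hat v\le v_{\rm rob}$ with probability at least $0.9$. Pooling $\lceil\log_{10}(1/\delta)\rceil$ independent runs gives probability at least $1-\delta$.*

**Proof:** The sample count follows from (4). If $v_{\rm rob}<\infty$, a robust optimizer exists and almost surely satisfies every sampled constraint. Thus $\hat v\le v_{\rm rob}$ almost surely. Pooling can only increase $\hat v$, so it suffices to prove $v_\epsilon\le\hat v$ for one run. The constructions below are used only in the analysis.

*Step 1: perturbation.* Let $D=1+\operatorname{diam}\mathcal X$. Let $d(\mathbf x,\mathbf h)$ be the Euclidean distance from $\mathbf x$ to $\mathcal K(\mathbf h)$, or $D$ if that set is empty. Order $\mathcal Z=[0,D]\times\mathcal X$ first by the new coordinate $r$ and then by the order on $\mathcal X$.

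Fix $\sigma>0$. Give each sample $\mathbf h$ an independent $\xi$, uniform on $(0,\sigma)$, and associate with it the closed convex set

$$\mathcal L(\mathbf h,\xi)=\{(r,\mathbf x)\in\mathcal Z:d(\mathbf x,\mathbf h)\le r+\xi\}.\tag{8}$$

All these sets contain $\{D\}\times\mathcal X$. Let $W_i(\mathbf z)$ be the probability that $\mathbf z\notin\mathcal L(\mathbf H,\xi)$ when $\mathbf H\sim\mathbb Q_i$.

*Step 2: ghost samples.* Draw $M=\lceil1024(n+1)\ell/\alpha^2\rceil$ *ghost samples* from each center, independently of the run. Form a table from the sets (8) of the base and ghost samples. Define $\mathbf z_B$ as in Section 3, with $q=n+1$.

If the procedure stops, then $\hat v=\infty$ and there is nothing to prove. Otherwise, outside an event of probability $0.1$, it completes and the following statements hold.

(i) Every $\mathbf z_B$ lying in all base sets satisfies $\sum_iW_i(\mathbf z_B)\le k(n+1)\ell/N_0\le\alpha m/(8\ell)$.

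(ii) For all $B$ and $i$, the fraction of ghost sets of center $i$ that exclude $\mathbf z_B$ is within $\alpha/16$ of $W_i(\mathbf z_B)$.

(iii) For each $i$, at most $5\alpha M/16$ ghost samples of center $i$ lie in $\mathcal R_i$.

(iv) For every $B$, no entry outside $B$ satisfies (8) with equality at $\mathbf z_B$.

Statement (i) is Lemma 3 with only the base entries revealed. For (ii), condition on the entries in $B$, of which there are at most $n+1\le\alpha M/32$. By Hoeffding's inequality, the count over the other entries deviates from its mean by more than $\alpha M/32$ with probability at most $2e^{-2(n+1)\ell}$. A union bound over $B$ and $i$ gives failure probability at most $0.01$. Statement (iii) follows from Lemma 4 and Hoeffding's inequality, since the ghosts are independent of $\mathcal R_i$. Statement (iv) holds almost surely, because each $\xi$ outside $B$ is continuous and independent of $\mathbf z_B$ and of its own sample.

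*Step 3: an auxiliary optimum.* Discard the ghost samples of center $i$ that lie in $\mathcal R_i$, and call the others *retained*. Let $\mathcal G$ consist of the points that lie in all base sets and are excluded by at most $\alpha M/4$ retained sets of each center. This set is nonempty and is a finite union of compact sets. Let $\mathbf z^\circ=(r^\circ,\mathbf x^\circ)$ be its first point.

Intersect all the base and retained sets that contain $\mathbf z^\circ$. The intersection lies in $\mathcal G$, so its first point is $\mathbf z^\circ$. Lemma 2 gives $\mathbf z^\circ=\mathbf z_B$ for some $B$.

Call center $i$ *critical* if more than $\alpha M/4-(n+1)$ of its retained sets exclude $\mathbf z^\circ$. By (ii), a critical center has $W_i(\mathbf z^\circ)\ge\alpha/8$. By (i), there are at most $m/\ell$ critical centers. By (5), some $S_t$ contains none of them.

*Step 4: comparison with an iterate.* For this $t$, put $\mathbf z_t=(0,\mathbf x_t)$ and suppose that $\mathbf z_t\prec\mathbf z^\circ$. Move from $\mathbf z^\circ$ a sufficiently small positive distance toward $\mathbf z_t$.

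- Every base set contains both endpoints, so it contains the new point.
- If $i\notin S_t$, every retained set of center $i$ contains $\mathbf z_t$, by the definition of $\mathcal R_i$. No new violation occurs for this center.
- If $i\in S_t$, then by (iv) only entries of $B$ can become violated. There are at most $n+1$ of them, and $i$ is not critical.

The new point therefore lies in $\mathcal G$ and precedes $\mathbf z^\circ$, a contradiction. Hence $\mathbf z^\circ\preceq\mathbf z_t$. This gives $r^\circ=0$ and $\mathbf c^T\mathbf x^\circ\le\mathbf c^T\mathbf x_t\le\hat v$. By (ii) and (iii), for every $i$,

$$\mathbb Q_i\big(d(\mathbf x^\circ,\mathbf H)>\sigma\big)\le W_i(\mathbf z^\circ)\le\frac\alpha4+\frac{5\alpha}{16}+\frac\alpha{16}\le\alpha .$$

*Step 5: removing the perturbation.* Let $E_\sigma$ be the event that $\hat v=\infty$, or that some $\mathbf x^\sigma\in\mathcal X$ of cost at most $\hat v$ satisfies $\mathbb Q_i(d(\mathbf x^\sigma,\mathbf H)>\sigma)\le\alpha$ for all $i$. These events depend only on $\hat v$, have probability at least $0.9$, and decrease as $\sigma\downarrow0$. Their intersection has probability at least $0.9$.

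On this intersection, suppose $\hat v<\infty$ and let $\mathbf x$ be a limit point of $\mathbf x^\sigma$ as $\sigma\downarrow0$. Since $d(\cdot,\mathbf h)$ is 1-Lipschitz, $\mathbb Q_i(d(\mathbf x,\mathbf H)>\sigma')\le\alpha$ for every $\sigma'>0$. Thus $V_i(\mathbf x)\le\alpha$ for all $i$. Lemma 1 gives $v_\epsilon\le\mathbf c^T\mathbf x\le\hat v$. ■

**Remark 1.** The estimate is informative even when $v_{\rm rob}=\infty$. If $N$ bounds the sample size, a fixed point with $\max_iV_i(\mathbf x)\le\delta/N$ satisfies all sampled constraints with probability at least $1-\delta$. Its cost then bounds $\hat v$ from above.

## 5 Lower bounds

We arrange $2T^2$ centers in $T$ rows, with one special center in each row. A center reveals nothing about its role until it has produced more than $w$ informative samples. The special centers together force the decision to a single point, whose cost depends on all of them. Finding them takes order $T^2w$ informative samples. The construction uses only $O(Tw)$ variables, because different rows reuse the same coordinates at different scales.

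### 5.1 The construction

Fix integers $T,w\ge1$ and a prime $p>4w$. A *codeword* is a vector $(\phi(1),\dots,\phi(4w))$, where $\phi$ is a polynomial of degree at most $w$. Its *message* is $\phi(0)$. The codeword is *short* if $\phi$ has coefficients in $\mathbf F_p$, and *long* if they are in $\mathbf F_p^{1+8Tw}$. Polynomial interpolation gives the two properties behind Shamir's secret sharing scheme [18].

- **(P1)** Distinct codewords agree in at most $w$ positions.
- **(P2)** In a uniformly random codeword with a given message, any $w$ symbols are independent and uniform.

We identify short symbols with $0,\dots,p-1$, and long symbols with distinct integers. A *configuration* $\gamma$ consists of:

- distinct indices $j_1,\dots,j_T\in[2T]$ and bits $b_1,\dots,b_T$;
- for each cell $(t,j)\in[T]\times[2T]$, a short codeword $y_{t,j}$ with message 1 if $j=j_t$, and message 0 otherwise;
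- for each cell, a long codeword $y'_{t,j}$ with message $(b_t,y_{t,1},\dots,y_{t,2T})$ if $j=j_t$, and message 0 otherwise.

Let $\psi(y)=(y,y^2)\in\mathbf R^2$ and $\eta=1/(16p^2)$. The point $\mathbf a(\gamma)\in\mathbf R^{24Tw+1}$ has the coordinate pairs

$$\mathbf u_{j,l}=\sum_{t:\ j\notin\{j_1,\dots,j_{t-1}\}}\eta^t\,\psi(y_{t,j,l}),\qquad \mathbf u'_{t,l}=\psi(y'_{t,j_t,l}),\tag{9}$$

for $j\in[2T]$, $t\in[T]$ and $l\in[4w]$. Its last coordinate is the parity $b_1\oplus\dots\oplus b_T$. Let $\mathcal X$ be the convex hull of all the points $\mathbf a(\gamma)$, and let the cost be the last coordinate.

A configuration *matches* the label $s=(t,j,l,y,y')$ if $y_{t,j,l}=y$ and $y'_{t,j,l}=y'$. For each label matched by some configuration, put

$$\mathcal C_s=\operatorname{conv}\{\mathbf a(\gamma):\gamma\text{ matches }s\}.$$

Assign distinct positive multiples $h_s$ of 10 to these labels. For $h\in\mathbf R$, define

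$$f(\mathbf x,h)=\sum_s\max\{0,1-|h-h_s|\}\operatorname{dist}(\mathbf x,\mathcal C_s).$$

This function is continuous, and convex in $\mathbf x$. Since $\beta<1$, we have $\mathcal K(h_s)=\mathcal C_s$ and $\mathcal K(0)=\mathcal X$.

Assume $\alpha\le1/4$. A hidden configuration $\theta$ determines one center for each cell $(t,j)$. With probability $1-4\alpha$, this center returns 0. Otherwise it picks $l\in[4w]$ uniformly and returns $h_s$, where $s=(t,j,l,y,y')$ is the label matched by $\theta$. The data $\mathcal X$, $f$ and $\mathbf c$ do not depend on $\theta$.

### 5.2 The feasible set

**Lemma 5.** *For these centers, $\bar{\mathcal X}_\epsilon=\{\mathbf a(\theta)\}$. Both $v_\epsilon$ and $v_{\rm rob}$ equal the parity of the bits of $\theta$.*

**Proof:** The point $\mathbf a(\theta)$ satisfies every constraint that can be sampled. It remains to show that any $\mathbf x\in\bar{\mathcal X}_\epsilon$ equals $\mathbf a(\theta)$. By Lemma 1, $\mathbf x$ satisfies the constraints of at least $3w$ positions in every cell.

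A *representation* of $\mathbf x$ is a probability vector $\lambda$ with $\mathbf x=\sum_\gamma\lambda_\gamma\mathbf a(\gamma)$. Let $\Gamma_t$ contain the configurations that agree with $\theta$, in each of the first $t$ rows, on the special index, the bit, all short codewords, and the long codeword of the special cell.

We prove by induction that *every* representation of $\mathbf x$ is supported on $\Gamma_t$. This is trivial for $t=0$. For $t=T$ it proves the lemma, because $\mathbf a(\gamma)=\mathbf a(\theta)$ on $\Gamma_T$.

Assume the claim for $t-1$. Let $j=j_t(\theta)$, and let $\bar y,\bar y'$ be the codewords of $\theta$ in cell $(t,j)$. Let $J$ be the set of positions of this cell whose constraints $\mathbf x$ satisfies. Then $|J|\ge3w$. For each $l\in J$, there is a representation $\lambda^l$ supported on configurations with $y_{t,j,l}=\bar y_l$ and $y'_{t,j,l}=\bar y'_l$.

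*The special index.* On $\Gamma_{t-1}$, the contribution of rows before $t$ to $\mathbf u_{j,l}$ is a constant $\bar{\mathbf u}_l$. Row $t$ also contributes, because $j\notin\{j_1,\dots,j_{t-1}\}$. Define the affine function

$$g_l=\eta^{-t}\big\langle(-2\bar y_l,1),\ \mathbf u_{j,l}-\bar{\mathbf u}_l\big\rangle+\bar y_l^2 .$$

For $\gamma\in\Gamma_{t-1}$, formula (9) gives

$$g_l(\mathbf a(\gamma))=\big(y_{t,j,l}(\gamma)-\bar y_l\big)^2+e_l(\gamma),\qquad|e_l(\gamma)|\le\frac{p^2\eta}{1-\eta}\le\frac18 .\tag{10}$$

The error $e_l(\gamma)$ comes from later rows. It vanishes if $j_t(\gamma)=j$, since those rows then do not contribute to $\mathbf u_{j,l}$.

Put $G=\sum_{l\in J}g_l$, and call $\gamma\in\Gamma_{t-1}$ *wrong* if $j_t(\gamma)\ne j$. If $\gamma$ is not wrong, then $G(\mathbf a(\gamma))\ge0$. If it is wrong, its short codeword in cell $(t,j)$ has message 0, whereas $\bar y$ has message 1. By (P1), the two differ in at least $2w$ positions of $J$. Hence $G(\mathbf a(\gamma))\ge2w-4w/8\ge w$.

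It follows that $G(\mathbf x)\ge0$, and that every representation gives the wrong configurations total weight at most $G(\mathbf x)/w$.

Now evaluate $g_l(\mathbf x)$ using $\lambda^l$. The square in (10) vanishes on its support, so $g_l(\mathbf x)\le G(\mathbf x)/(8w)$. Summing over $l\in J$ gives $G(\mathbf x)\le G(\mathbf x)/2$. Thus $G(\mathbf x)=0$, and no representation uses a wrong configuration.

*The rest of the row.* The affine function $g'_l=\langle(-2\bar y'_l,1),\mathbf u'_{t,l}\rangle+(\bar y'_l)^2$ equals $(y'_{t,j,l}(\gamma)-\bar y'_l)^2$ at $\mathbf a(\gamma)$ whenever $j_t(\gamma)=j$. Using $\lambda^l$ shows that $g'_l(\mathbf x)=0$ for $l\in J$.

Every configuration in every representation therefore agrees with $\bar y'$ on $J$. By (P1), its long codeword in cell $(t,j)$ is $\bar y'$. The message of this codeword determines $b_t$ and all short codewords of row $t$. The configuration thus lies in $\Gamma_t$. ■

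### 5.3 Counting samples

Choose $\theta$ at random. First choose the distinct indices and the bits uniformly. Then choose the short codewords, and finally the long ones, independently and uniformly subject to their messages.

**Lemma 6.** *A sampling method that returns the parity with probability at least $2/3$ draws, in expectation, at least $wT^2/(144\alpha)$ samples from these centers.*

**Proof:** A cell is *opened* when it produces its $(w+1)$-st nonzero sample. Each sample is nonzero with conditional probability $4\alpha$. If $N$ is the number of samples drawn, the expected number of opened cells is therefore at most $4\alpha\,\mathbb E N/w$.

Consider a game in which a query $(t,j)$ returns $b_t$ if $j=j_t$, and "no" otherwise. We simulate the method with one query per opened cell, generating symbols only when needed and reusing those already fixed.

- In an unopened cell, draw each symbol not yet fixed uniformly.
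- When a cell is opened, query it. If the answer is "no", complete its codewords uniformly, subject to message 0 and the symbols already fixed.
- If the answer is $b_t$, all short messages in row $t$ are known. Complete the short codewords of that row. They determine the special long message, whose codeword can then be completed.

Apply (P2) first to the long codewords, conditionally on all short ones, and then to the short codewords. It shows that the symbols drawn before completion carry no information about the messages. Each completion uses the correct conditional law, so the simulation is exact.

Unless all $T$ special cells are queried, the parity is uniform given the answers. Success probability $2/3$ therefore requires that all of them be queried with probability at least $1/3$.

Fix a row $t$. Condition on the other special indices, all bits, and the randomness of the simulation. Then $j_t$ is uniform on $T+1$ values, and the queries in row $t$ follow a fixed sequence until $j_t$ is found. It is found within the first $\lfloor T/6\rfloor$ of them with probability at most $1/6$.

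Row $t$ thus receives more than $T/6$ queries with probability at least $1/6$. Summing over the rows gives $T^2/36\le4\alpha\,\mathbb EN/w$. ■

**Theorem 2.** *Let $n\ge1$, $k\ge2$ and $\alpha\le1/4$. A sampling method that solves the value task, or the decision task, with probability at least $2/3$ on every instance needs*

$$\Omega\Big(\frac{k+n\sqrt k}{\alpha}\Big)$$

*samples in the worst case. If it fixes the number of samples from each center in advance, it needs $\Omega(nk/\alpha)$. The implied constants are absolute.*

**Proof:** We pad instances with zero coordinates and with centers that always return 0.

First take $\mathcal X=[0,1]$, cost $x$, and $f(x,h)=(1-x)\max\{0,1-|h-10|\}$. If all centers return 0, the only correct output is 0. If center $i$ instead returns 10 with probability $4\alpha$, the only correct output is 1.

Let $N_i$ be the number of samples drawn from center $i$ in the first instance. Runs on the two instances can be coupled so that they differ with probability at most $4\alpha\,\mathbb EN_i$. This probability must be at least $1/3$. Summing over $i$ gives the lower bound $k/(12\alpha)$, which suffices if $n<50\sqrt k$.

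If $n\ge50\sqrt k$, use Section 5.1 with $T=\lfloor\sqrt{k/2}\rfloor$ and $w=\lfloor(n-1)/(24T)\rfloor\ge1$. By Lemma 5, a correct output for either task determines the parity. Lemma 6 gives the bound $wT^2/(144\alpha)=\Omega(n\sqrt k/\alpha)$.

For nonadaptive methods, the bound $k/(12\alpha)$ suffices when $n<25$. Otherwise take $T=1$ and $w=\lfloor(n-1)/24\rfloor$, and place the two informative centers at random among the $k$ positions. A nonadaptive method with $N$ samples draws $2N/k$ from them in expectation. Lemma 6 gives $N\ge kw/(288\alpha)$. ■

## 6 Recovering a decision

Theorem 1 establishes that a feasible point of cost at most $\hat v$ exists, but does not compute it. We now give two settings in which the procedure of Section 4.1 yields such a point.

Write $\mathbf x(\lambda)=\sum_t\lambda_t\mathbf x_t$ for $\lambda$ in the simplex $\Delta\subset\mathbf R^m$. These points almost surely cost at most $v_{\rm rob}$. For a completed run in the event of Lemma 4, convexity gives

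$$V_i(\mathbf x(\lambda))\le\mathbb Q_i(\mathcal R_i)\le\alpha/4\quad\text{if }\lambda_t=0\text{ for all }t\text{ with }i\in S_t.\tag{11}$$

Part (a) below uses Helly's theorem to replace a vote by a single point, as in proper learning [3].

**Theorem 3.** *The decision task can be solved with probability at least $0.9$:*

*(a) with $O((k+n^2\ell)\ell^3/\alpha)$ samples;*

*(b) with $O((n+d+k)\sqrt k\,\ell^3/\alpha)$ samples, if the sets $\{\mathbf h:\mathbf x\notin\mathcal K(\mathbf h)\}$, $\mathbf x\in\mathcal X$, have VC dimension at most $d$, where $d\ge1$.*

**Proof:** Since $v_{\rm rob}<\infty$, the procedure almost surely does not stop.

(a) Take $N_0=0$ and $m=(n+1)\ell$. By (5), any $n+1$ of the sets $\operatorname{conv}\{\mathbf x_t:i\notin S_t\}$, $i\in[k]$, share an iterate. By Helly's theorem they all share a point. This point is feasible by (11) and Lemma 1.

(b) Take $m=\lceil\sqrt k\rceil$ and $\tau=\alpha m/(2k\ell)$. The $\varepsilon$-net theorem [2] states that $O((d/\tau)\ln(1/\tau))$ independent samples meet every set in the class of measure greater than $\tau$, with probability at least $0.99$. Use this as $N_0$. Every point satisfying the base constraints then has $\sum_iV_i\le\alpha m/(2\ell)$. In particular, fewer than $m/\ell$ centers have $V_i>\alpha/2$ at such a point.

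Suppose that every $\mathbf x(\lambda)$ has $V_i>\alpha/2$ for some $i$. Consider the relatively open sets

$$\mathcal U_t=\{\lambda\in\Delta:V_i(\mathbf x(\lambda))>\alpha/2\text{ for some }i\in S_t\}.$$

By (11), the face with vertex set $I$ is covered by $\bigcup_{t\in I}\mathcal U_t$. The open version of the Knaster–Kuratowski–Mazurkiewicz lemma [13] states that such sets have a common point. At that point, (5) forces at least $m/\ell$ centers to have $V_i>\alpha/2$, a contradiction. So some $\lambda^*$ has $V_i(\mathbf x(\lambda^*))\le\alpha/2$ for all $i$.

Draw $M'=\lceil Cm\ell/\alpha\rceil$ fresh samples per center, for a large constant $C$, and regard them as convex constraints on $\Delta$. The candidates are the first points $\lambda_B$ determined by at most $m$ of these constraints. Accept a point if it violates at most $3\alpha M'/4$ samples of each center, and return any accepted candidate.

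By Chernoff's inequality, $\lambda^*$ is accepted with probability at least $0.99$. Applying Lemma 2 to the constraints it satisfies then gives an accepted candidate. Conditionally on the entries of $B$, a candidate with some $V_i>\alpha$ is accepted with probability at most $e^{-\alpha M'/80}$. A union bound over at most $(kM'+1)^m$ candidates, together with Lemma 1, completes the proof. ■

**Remark 2.** For $f(\mathbf x,(h_0,\mathbf h))=h_0+\mathbf h^T\mathbf x$, the sets in (b) are halfspaces, so $d\le n+2$. If $k\le n$, a decision is then obtained from $\tilde O(n\sqrt k/\alpha)$ samples.

## 7 Conclusion

For $k\ge2$ and $\epsilon-\beta\le1/4$, the value task has worst-case sample complexity $(k+n\sqrt k)/(\epsilon-\beta)$, up to logarithms. Adaptive sampling reduces the coefficient of $n$ from $k$ to $\sqrt k$, and no method improves this exponent. For both tasks, an average of $\tilde O(1/(\epsilon-\beta))$ samples per center suffices exactly when $k$ is at least $n^2$, again up to logarithms.

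The main remaining question concerns the decision task for general convex constraints. Omitting logarithms and the factor $1/\alpha$, its complexity lies between $k+n\sqrt k$ and $k+n\min\{n,k\}$.

Our hard instances use exponentially many configurations and widely separated scales, so they do not settle the complexity of affine or well-conditioned problems. Finally, we have taken the tiling as given. How to choose its centers, another question raised in [11], is not addressed here.

## References

[1] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[3] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[4] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102:25–46, 2005.

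[5] M. C. Campi and G. Calafiore. Decision making in an uncertain environment: the scenario-based optimization approach. Working paper, 2004.

[6] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19:1211–1230, 2008.

[7] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. The reusable holdout: preserving validity in adaptive data analysis. *Science*, 349:636–638, 2015.

[10] R. Epstein and S. Silwal. Property testing of LP-type problems. arXiv:1911.08320.

[11] E. Erdoğan and G. Iyengar. Ambiguous chance constrained problems and robust optimization. CORC Technical Report TR-2004-10, 2004.

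[12] N. Kariotoglou, K. Margellos, and J. Lygeros. On the computational complexity and generalization properties of multi-stage and recursive scenario programs. arXiv:1412.4203.

[13] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 14:132–137, 1929.

[14] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[15] A. Ch. Madhusudanarao and R. Singh. On learning for ambiguous chance constrained problems. arXiv:2401.00547.

[16] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

[17] G. Schildbach, L. Fagiano, and M. Morari. Randomized solutions to convex programs with multiple chance constraints. arXiv:1205.2190.

[18] A. Shamir. How to share a secret. *Comm. ACM*, 22:612–613, 1979.

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36:423–439, 1965.

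[20] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.
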